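# Fermi Sets for hard-core fermions: Constantly many cores in wires and polylogarithmically many in films

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fermi Sets express an $N$-fermion wavefunction through $K$ antisymmetric cores with symmetric coefficients. For uniform approximation, $K$ is constant on a line or in a plane, but the published guarantee becomes $3N+1$ once the sample has any thickness. We remove most of this jump when at most $b$ particles can be stacked across the sample, as for hard-core fermions in a wire or film of fixed thickness. For wires we construct $2^{b-1}$ cores that suffice for every $N$. For films we prove that $C_b\log^2N$ continuous cores suffice, and that for $b\ge2$ more than $\log_2N$ fixed cores are necessary in a sufficiently wide film. Without a hard core, the same growth rates suffice for Lipschitz wavefunctions at fixed accuracy and Lipschitz constant. On every compact two-dimensional polyhedron, $O(\log^2N)$ cores are universal. The film cores come from a topological existence proof and need not be determinants.

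---

Neural wavefunctions for electrons usually obtain their antisymmetry from a few explicit factors, such as determinants, and leave the remaining correlations to a network [1]. Fu's *Fermi Sets* [2,3] make this division of labor exact:

$$\psi(\mathbf R)=\sum_{k=1}^K\phi_k(\mathbf R)\,\eta_k(\mathbf R),\qquad \mathbf R=(\mathbf r_1,\dots,\mathbf r_N). \tag{1}$$

The factors $\phi_k$ are symmetric and the *cores* $\eta_k$ are antisymmetric. Fixed cores approximate every continuous fermionic wavefunction on a compact domain if they form a *signature encoder*, meaning that their only common zeros are collisions.

The known size of such an encoder depends abruptly on the spatial dimension $d$. A Vandermonde polynomial is enough for $d\le2$. For $d\ge3$, Ref. [2] uses the $dN+1$ projected Vandermonde polynomials of Ye *et al.* [4]. Real wires, wells and adsorbed films are three-dimensional, however thin they may be. How much of the low-dimensional economy survives when particles can pass over one another?

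In this work we answer this question, up to one logarithm, when the number of particles stacked across the sample is bounded. The count stays constant in a wire. In a film it grows, but only polylogarithmically. The central step is to represent a film configuration by a loop of unitary matrices whose size is set by the thickness and does not depend on $N$.

We begin by making the restriction precise. Let $d\ge3$ and $N\ge2$. Write $\mathbf r=(x,y)$, with a longitudinal coordinate $x\in\mathbb R^j$ and a transverse coordinate $y\in\mathbb R^{d-j}$. We call $j=1$ a *wire* and $j=2$ a *film*. Define

$$\mathcal X_j(N,b)=\{\mathbf R\text{ collision-free}:\text{ at most }b\text{ particles share any value of }x\}. \tag{2}$$

This set is open and invariant under permutations. Let $K_j(N,b)$ be the least number of continuous, complex-valued antisymmetric functions with no common zero on $\mathcal X_j(N,b)$. We allow complex $\phi_k$, so a core and its conjugate need not be counted separately. The Vandermonde polynomials then give $K_j(N,1)=1$.

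*Signature encoders for wires—* On a line, the sign of the sorting permutation is an encoder. In a wire it jumps whenever one particle overtakes another. We cancel the jump with anticommuting matrices.

Choose a continuous map $v$ from the transverse space to $\mathbb R^n$ that sends any $b$ distinct points to linearly independent vectors. By Lagrange interpolation, the monomials of degree less than $b$ will do. For a wire in $d=3$, regard $y$ as a complex number and take the components $1,\operatorname{Re}y^k,\operatorname{Im}y^k$ with $1\le k<b$. A linear relation among the images would contradict the invertibility of the Vandermonde matrix, so here $n=2b-1$ suffices.

We claim that there is a continuous positive definite matrix $A(\mathbf R,x)$ on $\mathcal X_1\times\mathbb R$, symmetric in $\mathbf R$, such that

$$v(y_i)^{T}A(\mathbf R,x)\,v(y_k)=\delta_{ik}\qquad\text{whenever }x_i=x_k=x. \tag{3}$$

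Near a given point $(\mathbf R^0,x^0)$, only the particles with $x_i^0=x^0$ can occur in Eq. (3). Their vectors $v(y_i)$ remain independent nearby. Complete them to a basis with constant vectors and declare that basis orthonormal. This solves Eq. (3) locally. Convex combinations of solutions are solutions, so a partition of unity followed by an average over permutations proves the claim.

The vectors $u_i=A(\mathbf R,x_i)^{1/2}v(y_i)$ are therefore continuous unit vectors. They are permuted with the particles, and $u_i\perp u_k$ when distinct particles have $x_i=x_k$.

Take anticommuting Hermitian matrices $\gamma_1,\dots,\gamma_n$ of size $2^{\lfloor n/2\rfloor}$, each squaring to one, and a fixed unit spinor $s$. For a permutation $\pi$ with $x_{\pi(1)}\le\dots\le x_{\pi(N)}$, set

$$\boldsymbol\eta(\mathbf R)=(-1)^\pi\,(u_{\pi(1)}\cdot\gamma)\cdots(u_{\pi(N)}\cdot\gamma)\,s. \tag{4}$$

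The factors of tied particles anticommute, so every sorting permutation gives the same value. Equation (4) is continuous on each of the finitely many closed ordering sectors, hence on all of $\mathcal X_1$. Relabeling the particles changes only the prefactor, so $\boldsymbol\eta$ is antisymmetric. Every factor is unitary, so $|\boldsymbol\eta|=1$. This proves our first result.

**Theorem 1.** *For fixed $b$ and $d$, $K_1(N,b)$ is bounded independently of $N$. For $d=3$, $K_1(N,b)\le2^{b-1}$.*

*Signature encoders for films—* Our main result concerns films, where there is no ordering along which to multiply.

**Theorem 2.** *For every $b$ and $d\ge3$ there is a constant $C_{b,d}$ such that, for all $N\ge2$,*

$$K_2(N,b)\le C_{b,d}\,(\log_2N)^2. \tag{5}$$

To prove it, let $L$ be the real line bundle over $\mathcal X_2/S_N$ defined by the sign representation. A list of $K$ cores is a section of $K(L\otimes\mathbb C)=2KL$, where multiples denote direct sums. We seek a section without zeros.

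The quotient is semialgebraic, so it is homotopy equivalent to a finite complex $X$ of dimension at most $dN$. The existence of a section without zeros is unchanged by this equivalence, and we work over $X$.

For a real vector bundle $V$, write $S(V)$ for its unit sphere bundle and $S^V$ for its fiberwise one-point compactification, based at infinity. Let $\pi^V(X)$ be the abelian group of stable homotopy classes of fiberwise based maps $S^0\to S^V$. The zero section defines the *stable cohomotopy Euler class* $a_V\in\pi^V(X)$ [5]. These classes multiply under direct sums, and $a_V=0$ if $V$ has a section without zeros. Put $a=a_L$.

Three lemmas are proved in the Supplementary Material. Only the first uses the film geometry.

**Lemma 1.** *There is an integer $m\ge1$, depending only on $b$ and $d$, such that $a^{2m}=2\beta$ for some $\beta\in\pi^{2mL}(X)$.*

**Lemma 2.** *There is a constant $c_d$ such that $2^ea=0$ for some integer $e$ with $1\le e\le c_d+2\log_2N$.*

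**Lemma 3.** *Let $V$ be a real vector bundle of rank at least $3$ over a finite complex of dimension at most $D$, where $D\ge2$. If $a_V=0$, then $\lceil\log_2D\rceil V$ has a section without zeros.*

By Lemmas 1 and 2,

$$a^{2me+1}=2^e\beta^ea=0.$$

Thus Lemma 3 applies to $V=(me+1)(L\otimes\mathbb C)$ and gives

$$K_2(N,b)\le\big[m(c_d+2\log_2N)+1\big]\,\lceil\log_2(dN)\rceil. \tag{6}$$

This proves Theorem 2.

*How far the film bound can be lowered—* The constant bound for wires does not extend to films.

**Theorem 3.** *For $b\ge2$, $d\ge3$ and $N\ge2$,*

$$K_2(N,b)\ge\lfloor\log_2N\rfloor+1. \tag{7}$$

The obstruction already occurs in a three-dimensional slab of any thickness $h$. Let $Y_1=\mathbb{RP}^2$ parameterize a dimer of length $h$, centered on the midplane and free to point in any direction.

Suppose $Y_k$ parameterizes clusters of $2^k$ particles within horizontal distance $\rho_k=(2^k-1)h/2$ of their center. Place two independent such clusters at the horizontal positions $\pm(\rho_k+h/2)e^{i\theta}$. This gives the family

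$$Y_{k+1}=S^1\times_{\mathbb Z/2}(Y_k\times Y_k), \tag{8}$$

in which a half turn exchanges the clusters.

Take $k=\lfloor\log_2N\rfloor$, and fix the remaining particles along a horizontal ray outside the cluster at spacing $h$. The resulting configurations fit in a slab of radius $Nh$. All their interparticle distances are at least $h$, and at most two particles share a vertical line. We show in the Supplementary Material that any $k$ cores have a common zero in this family.

*Fermi Sets in confined geometries—* We now translate these theorems into statements about Eq. (1). Normalize an encoder $\boldsymbol\eta$ on $\mathcal X_j$ to unit length, multiply it by the distance to the complement of $\mathcal X_j$, and extend it by zero. The cores are now continuous everywhere.

If a continuous antisymmetric $\psi$ on a compact domain has its support in $\mathcal X_j$, then Eq. (1) holds exactly with the continuous symmetric factors

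$$\phi_k=\psi\,\bar\eta_k/|\boldsymbol\eta|^2, \tag{9}$$

extended by zero. These factors can be approximated by permutation-invariant networks as in Refs. [2,6]. There are three consequences.

First, consider hard-core fermions in $d=3$, so that $\psi=0$ whenever two particles are within a distance $\delta$. In a film of thickness $h$, the support of $\psi$ lies in $\mathcal X_2$ with $b=\lfloor h/\delta\rfloor+1$. In a round wire of diameter $h$, comparison of areas gives $b\le(1+h/\delta)^2$. At fixed $h/\delta$, the optimal number of fixed cores therefore behaves as follows.

| Geometry | Sufficient | Necessary |
|---|---|---|
| Wire | independent of $N$ | at least $1$ |
| Film with $h<\delta$ | $1$ | $1$ |
| Film with $h>\delta$ | $O(\log^2N)$ | more than $\log_2N$, if the radius is at least $Nh$ |

For the last entry, suppose the cores have a common zero in the family of Eq. (8). An antisymmetrized bump at that configuration is then a hard-core wavefunction that Eq. (1) cannot approximate uniformly.

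Second, the hard core can be dropped at fixed accuracy. Suppose $\psi$ is $\Lambda$-Lipschitz in each particle coordinate. Since it vanishes at collisions, $|\psi|\le\Lambda\min_{i<k}|\mathbf r_i-\mathbf r_k|$. Multiply it by a symmetric cutoff that rises from zero to one as the minimum distance goes from $\delta$ to $2\delta$. The result is a hard-core wavefunction within $2\Lambda\delta$ of $\psi$. Hence uniform error $\varepsilon$ is attained with $O(1)$ cores in a wire and $O(\log^2N)$ in a film, with constants depending only on $\Lambda h/\varepsilon$.

Third, let the particles move on a compact polyhedron of dimension at most two. Examples are closed surfaces, orientable or not, and sheets joined along junctions. A generic projection to a plane is injective on each simplex. After a rotation, *every* collision-free configuration thus lies in $\mathcal X_2(N,b)$, with $b$ the number of simplices. Cutting off $\psi$ near collisions shows that $O(\log^2N)$ fixed cores approximate all continuous fermionic wavefunctions on such a domain to arbitrary accuracy.

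*Comparison with traditional constructions—* Equation (4) combines the sorting sign used by Girardeau [7] and Hutter [8] with Clifford multiplication [9].

Lemma 1 draws on two classical ideas. One is the correspondence between shift-invariant subspaces and unitary loops [10,11]. The other is Serre's use of the limit of unitary groups under block repetition, which realizes torsion classes in $H^3$ by projective bundles [12]. Our class has infinite order, so Serre's theorem does not apply. We replace his groups by monoids that detect only mod 2 information.

The remaining proofs use standard tools: extended powers and transfers [13], the Freudenthal suspension theorem, and a $K$-theoretic form of the fact that squaring can double the order of a torsion class [14,15].

*Comparison with other fermionic representations—* The encoders of Refs. [2,4,16] work on all three-dimensional configurations and have at least linearly many components. Theorems 1 and 2 give far smaller encoders on the sets of Eq. (2). They give no improved upper bound for unrestricted bulk configurations, where $b=N$.

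Carleo and Rossi [17] showed that for $d\le3$, one fixed determinant is complete in the Sobolev space $H^1$ and two are complete in $H^2$. Those norms allow the common zeros of the cores to be cut out. Our results concern exact representation and the uniform norm of Ref. [2], where this is not possible. Theorem 3 places no constraint on variational energies or on cores chosen for a particular target.

For films with bounded stacking, the optimal count thus lies between $\log N$ and $\log^2N$, and we have not closed this gap. Our proof also gives neither an explicit dependence on $b$ nor an efficient formula for the film cores. A film counterpart of Eq. (4) would turn the bound into a usable architecture.

---

# Supplementary Material

We use the notation of the main text. A subscript $+$ denotes a disjoint base point, $\mathbb S$ is the sphere spectrum, and $K(\mathbb Z,3)$ is an Eilenberg–MacLane space.

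## Proof of Lemma 1: Divisibility by two

### From configurations to unitary loops

Identify the longitudinal plane homeomorphically with the open unit disc, and write $z_i$ for the position of particle $i$. Choose $v:\mathbb R^{d-2}\to\mathbb R^n$ as in the main text, with $n$ depending only on $b$ and $d$. For $d=3$ one may take $v(y)=(1,y,\dots,y^{b-1})$.

In the Hardy space $\mathcal H$ of $\mathbb C^n$-valued functions on the disc, put

$$\mathcal H_{\mathbf R}=\{f\in\mathcal H:\ v(y_i)^Tf(z_i)=0\text{ for }i=1,\dots,N\}. \tag{S1}$$

These $N$ conditions are independent. Indeed, values of $f$ at distinct points can be prescribed freely, and particles at the same point have independent vectors $v(y_i)$. This is where the stacking bound enters. Evaluation therefore identifies the bundle with fibers $\mathcal H/\mathcal H_{\mathbf R}$ with the permutation bundle $\mathcal X_2\times_{S_N}\mathbb C^N$, whose determinant is $L\otimes\mathbb C$.

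The subspace $\mathcal H_{\mathbf R}$ is closed, has finite codimension, and is invariant under multiplication by $z$. By the Beurling–Lax theorem [10], any such subspace equals $g\mathcal H$ for a bounded analytic $n\times n$ matrix $g$ that is unitary almost everywhere on the circle.

To find $g$, let $F(z)$ have the columns $v(y_i)/(1-\bar z_iz)$. They form a basis of $\mathcal H_{\mathbf R}^\perp$. Let $G$ be their Gram matrix. Computing the reproducing kernel of $\mathcal H_{\mathbf R}^\perp$ in two ways gives

$$\frac{1-g(z)g(w)^*}{1-z\bar w}=F(z)G^{-1}F(w)^*.$$

Fixing $w$ with $g(w)$ invertible shows that $g$ extends analytically across the circle. Multiply it on the right by a constant unitary so that $g(1)=1$. Then

$$g_{\mathbf R}(z)=1-(1-z)F(z)G^{-1}F(1)^*. \tag{S2}$$

This expression is continuous and symmetric in $\mathbf R$. It defines a map from $X$ to the based loop space $\Omega U(n)$.

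The Toeplitz operators of loops form a continuous Fredholm family over $\Omega U(n)$. Its index class is additive under multiplication of loops, and its numerical index labels the components [18]. The operator of $g_{\mathbf R}$ has no kernel and has cokernel $\mathcal H/\mathcal H_{\mathbf R}$.

Multiply all $g_{\mathbf R}$ by the inverse of one of them. This moves the family into the identity component, which is equivalent to $\Omega SU(n)$, and changes the index class only by a constant. Taking minus the first Chern class of the index, we obtain

$$g:X\to\Omega SU(n),\qquad c_1(L\otimes\mathbb C)=g^*c, \tag{S3}$$

where $c\in H^2(\Omega SU(n);\mathbb Z)$ does not depend on $N$. Since $SU(n)$ is 2-connected, $c$ is represented by the loop of a map

$$\kappa:SU(n)\to K(\mathbb Z,3).$$

### Lifting modulo two

Let $M=S^2\cup_2e^3$ be the mod 2 Moore space. Let $\mathcal A$ be the identity component of its monoid of based self-maps.

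For $m$ a power of two, let $\mathcal G_m$ be the identity component of the monoid of based self-maps of $U(m)_+\wedge M$ that commute with the left action of $U(m)$. Such a map is determined by its restriction to $\{1\}_+\wedge M$. Thus, as a space, $\mathcal G_m$ is a component of $\operatorname{Map}_*(M,U(m)_+\wedge M)$.

Passing to orbits gives a homomorphism $\epsilon:\mathcal G_m\to\mathcal A$. The scalar matrices give a central circle in $\mathcal G_m$, on which $\epsilon$ is trivial. Induction along $u\mapsto u\oplus u$ gives homomorphisms $\mathcal G_m\to\mathcal G_{2m}$ that respect both $\epsilon$ and the circle.

We claim that $\epsilon$ induces isomorphisms

$$\operatorname{colim}_m\pi_i(\mathcal G_m)\cong\pi_i(\mathcal A). \tag{S4}$$

The map $u\mapsto u\oplus u=(u\oplus1)(1\oplus u)$ is the product of two homotopic maps. The mod 2 cohomology of $U(2m)$ is generated by primitive classes, and each of them pulls back to twice a class, hence to zero. The mapping telescope $U_\infty$ of these maps therefore has the mod 2 homology of a point.

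It follows that $(U_\infty)_+\wedge M\to M$ is an integral homology equivalence. Both spaces are simply connected, so it is a weak equivalence. Since $M$ is a finite complex, Eq. (S4) follows.

Choose models of $EU(1)$ and $BU(1)$ that are topological abelian groups, and form the connected monoid

$$\mathcal P_m=\big(\mathcal G_m\times EU(1)\big)/U(1).$$

It fibers over $BU(1)$ with fiber $\mathcal G_m$, and it has a homomorphism to $BU(1)\times\mathcal A$. By Eq. (S4) and the five lemma, this homomorphism becomes a weak equivalence in the limit. On classifying spaces,

$$\operatorname{hocolim}_mB\mathcal P_m\simeq K(\mathbb Z,3)\times B\mathcal A. \tag{S5}$$

Because $SU(n)$ is a *finite* complex, the map $(\kappa,\text{constant})$ lifts up to homotopy to some $B\mathcal P_m$. This $m$ depends only on $n$.

### The Euler class

Loop the lift, use $\Omega B\mathcal P_m\simeq\mathcal P_m$, and compose with Eq. (S3). We obtain a map $X\to\mathcal P_m$. Its $BU(1)$ component classifies $L\otimes\mathbb C$, and its $\mathcal A$ component is homotopic to the constant map at the identity. Sign conventions are immaterial because $L\otimes\mathbb C$ is self-dual.

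Pulling back the circle bundle gives a $U(1)$-equivariant map $f:S(L\otimes\mathbb C)\to\mathcal G_m$. Let $V=(L\otimes\mathbb C)\otimes\mathbb C^m=2mL$. Over a point of $X$, choose a unit vector $w$ in $L\otimes\mathbb C$. For $p\in M$, write $f(w)(1,p)=(u,p')$ and define

$$\theta(p)=\big(w\otimes\overline{ue_1},\,p'\big)\in S(V)_+\wedge M, \tag{S6}$$

with base points sent to base points. Here $ue_1$ is the first column of $u$.

Replacing $w$ by $\lambda w$ replaces $u$ by $\lambda u$, so $\theta$ does not depend on $w$. It is a continuous fiberwise map, and its projection to $M$ is fiberwise homotopic to the identity.

The composite $S(V)_+\to S^0\to S^V$ is fiberwise null, by moving radially to infinity. Smashing it with $M$ and composing with $\theta$ shows that $a_V\wedge\mathrm{id}_M$ is null. In particular, its restriction to $S^2\subset M$ is null. The cofiber sequence $S^2\xrightarrow{2}S^2\to M$ gives the exact sequence

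$$\pi^V(X)\xrightarrow{\,2\,}\pi^V(X)\longrightarrow\{S^2,S^V\wedge M\}_X,$$

where braces denote stable fiberwise homotopy classes. Hence $a_V=a^{2m}$ is divisible by two. ∎

## Proof of Lemma 2: The order of the Euler class

Let $p:S(L)\to X$ be the double cover and $p_!$ its transfer. Put $t=p_!(1)-2\in\pi^0(X)$. Since $p^*L$ is trivial, the projection formula gives $(2+t)a=p_!(p^*a)=0$, that is,

$$2a=-ta. \tag{S7}$$

The class $t$ vanishes at each point of the finite complex $X$, so it is nilpotent. By Eq. (S7), the order of $a$ is a power of two. It remains to bound the 2-primary order of $t$.

Let $\nu=\binom N2$ and $P=\mathbb{RP}^{2d}\supset\mathbb{RP}^{d-1}$. Assigning to each unordered pair of particles the line through $\mathbf r_i-\mathbf r_k$ gives a map

$$X\to P^\nu\times_{S_\nu}ES_\nu.$$

The tensor product of the $\nu$ tautological line bundles descends to the target. It pulls back to $L$, because $\bigotimes_{i<k}(\mathbf r_i-\mathbf r_k)$ is nonzero and transforms by the sign. So $t$ is pulled back from the corresponding class on the target.

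Write $D_kZ=(Z^{\wedge k})_{hS_k}$ for the extended power of a spectrum $Z$. The stable splitting $P_+\simeq\mathbb S\vee P$ gives

$$\Sigma^\infty(P^\nu\times_{S_\nu}ES_\nu)_+\simeq\bigvee_{k=0}^{\nu}D_{\nu-k}\mathbb S\wedge D_kP. \tag{S8}$$

The summand $k=0$ corresponds to placing every coordinate at the base point. There the line bundle is trivial and our class vanishes.

To treat the other summands, say that an integer $q$ *kills* $Z$ if $q\cdot\mathrm{id}_Z=0$. It then also kills $Z\wedge Z'$ for any $Z'$. The addition formula for extended powers [13] reads

$$D_2(q\cdot\mathrm{id}_Z)=q\cdot\mathrm{id}_{D_2Z}+\binom q2\tau,$$

where $\tau:D_2Z\to Z\wedge Z\to D_2Z$ is the transfer followed by the projection. If $q$ kills $Z$, the left side vanishes and $q\tau=0$. Doubling the formula shows that $2q$ kills $D_2Z$.

The reduced homology of $P$ is a finite 2-group, so some $2^{c_d}$ kills $P$ stably. After localization at 2, the transfer makes $D_kP$ a retract of the extended power over a Sylow 2-subgroup of $S_k$. That power is a smash product of iterates of $D_2$ applied to $P$, each of depth at most $\log_2k$.

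Thus $2^{c_d+\lfloor\log_2\nu\rfloor}$ kills every summand with $k\ge1$ in Eq. (S8), locally at 2. Since $X$ is finite, an odd multiple of this number annihilates $t$. Equation (S7) now gives $2^ea=0$ for

$$e=c_d+\lfloor\log_2\nu\rfloor+1\le c_d+2\log_2N.\qquad∎$$

## Proof of Lemma 3: From stable vanishing to a section

All constructions are made fiberwise, with maps replaced by fibrations when necessary. For a nonempty space $E$, let $E^\diamond$ be its unreduced suspension, with poles $0$ and $\infty$ and base point $\infty$. Put $Q=\Omega^\infty\Sigma^\infty$, and let $T(E)$ be the space of paths from $0$ to $\infty$ in $Q(E^\diamond)$.

Meridians give a natural map $E\to T(E)$. On each fiber, after choosing a point of $E$, this is equivalent to the stabilization $E\to QE$. By the Freudenthal theorem, if $E$ is $c$-connected with $c\ge1$, its homotopy fibers are $2c$-connected.

Put $W=S(V)$, so that $W^\diamond=S^V$. The hypothesis $a_V=0$ has two consequences.

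1. A stable null-homotopy of $a_V$ is a section $\sigma$ of $T(W)$.
2. The inclusion of a factor $W\to W*W=S(2V)$ into the join suspends to $a_V\wedge\mathrm{id}_{S^V}$, which is stably null.

We construct fibrations $E_j$ with $(2^j-1)$-connected fibers, together with fiberwise maps

$$W\to E_j\to S(jV). \tag{S9}$$

Take $E_1=W$. Given $E_j$, the join $J=E_j*W$ has $2^j$-connected fibers and maps to $S((j+1)V)$. Let $\iota$ be the composite $W\to W*W\to J$. By the second consequence, $\iota^\diamond$ is stably null.

The sections $\sigma$ and $T(\iota)\sigma$ identify $T(\iota)$ with

$$\Omega Q(\iota^\diamond):\Omega Q(W^\diamond)\to\Omega Q(J^\diamond),$$

which is null. Hence the composite $W\to J\to T(J)$ is fiberwise homotopic to the constant map at $T(\iota)\sigma$.

Define $E_{j+1}$ as the fiberwise homotopy fiber of $J\to T(J)$ over that section. The homotopy just found lifts $\iota$ to $E_{j+1}$, and $E_{j+1}$ maps through $J$ to $S((j+1)V)$. Its fibers are $2^{j+1}$-connected, which completes the induction.

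For $j=\lceil\log_2D\rceil$, the fibers of $E_j$ are $(D-1)$-connected. A section can therefore be built cell by cell. Its image in $S(jV)$ is the required section. ∎

## Proof of Theorem 3: The lower bound

Let $KU$ denote complex $K$-theory, and let $\ell_k\in KU^0(Y_k)$ be the class of the complexified sign bundle. On $Y_1$ the sign bundle is tautological. Exchanging two clusters of even size is an even permutation, so on $Y_{k+1}$ it is the external square of the sign bundle on $Y_k$.

Suppose that $K$ cores have no common zero on $Y_k$. Their Koszul complex is then exact. Since $\ell_k^2=1$,

$$0=(1-\ell_k)^K=2^{K-1}(1-\ell_k). \tag{S10}$$

It suffices to show that the order of $1-\ell_k$ is at least $2^k$, since Eq. (S10) then forces $K\ge k+1$.

### Squaring doubles the order

For a $KU$-module $Z$, let $\Gamma Z$ be the homotopy fiber of $1-\mathrm{swap}$ on $Z\wedge_{KU}Z$. A class $x:KU\to Z$ has a square

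$$\mathrm{Sq}(x):KU\to\Gamma KU=KU^{S^1}\xrightarrow{\Gamma x}\Gamma Z,$$

where the first map is the unit. This operation is natural for module maps, and $\mathrm{Sq}(0)=0$.

The space $Y_{k+1}$ is the mapping torus of the swap on $Y_k\times Y_k$. By the Künneth equivalence, $\Gamma(KU^{Y_k})=KU^{Y_{k+1}}$. Here $\mathrm{Sq}$ is the usual power operation, which sends a vector bundle to its external square [13,15]. In particular,

$$\mathrm{Sq}(1)=1,\qquad \mathrm{Sq}(\ell_k)=\ell_{k+1}. \tag{S11}$$

Write $KU/q=KU\wedge\mathbb S/q$, and let $\iota_q$ be the standard generator of $\pi_0(KU/q)=\mathbb Z/q$. We claim that for even $q$,

$$\pi_0\Gamma(KU/q)\cong\mathbb Z/2q,\quad\text{generated by }\mathrm{Sq}(\iota_q). \tag{S12}$$

Indeed, $\Gamma(KU/q)=KU\wedge C$, where $C$ is the fiber of $1-\mathrm{swap}$ on $\mathbb S/q\wedge\mathbb S/q$. The chains of $\mathbb S/q$ have generators $e_0,e_1$ with $\partial e_1=qe_0$. The chains of $C$ thus have generators $e_{ij}=e_i\otimes e_j$ in degree $i+j$, and copies $e'_{ij}$ in degree $i+j-1$.

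Put $f=e'_{10}-e'_{01}$. The nonzero differentials are

$$\partial e'_{10}=\partial e'_{01}=-qe'_{00},\qquad \partial e_{10}=qe_{00}+f,\qquad \partial e_{01}=qe_{00}-f,$$

$$\partial e'_{11}=qf,\qquad \partial e_{11}=q(e_{01}-e_{10})+2e'_{11}.$$

The cycles of degree zero are spanned by $e_{00}$ and $f$. The relations give $f=-qe_{00}$ and $2qe_{00}=q^2e_{00}=0$. Since $q$ is even, $H_0(C)=\mathbb Z/2q$, generated by $e_{00}$.

Also $H_2(C)=0$, so the homology lies in degrees $-1$, $0$ and $1$. The Atiyah–Hirzebruch spectral sequence therefore collapses, and $KU_0(C)\cong H_0(C)$. The class $\mathrm{Sq}(\iota_q)$ comes from the square of the bottom cell, a map $\mathbb S\to C$ with Hurewicz image $e_{00}$. This proves Eq. (S12).

### Induction over clusters

Every graded $KU_*$-module has projective dimension at most one. By the universal coefficient theorem [19], every $KU_*$-linear map between the homotopy groups of two $KU$-modules is therefore induced by a module map. We use this to construct

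$$\chi_k:KU^{Y_k}\to KU/2^k,\qquad\chi_k(1)=0,\qquad\chi_k(\ell_k)=\iota_{2^k}. \tag{S13}$$

The map $\chi_1$ exists because $KU^0(\mathbb{RP}^2)=\mathbb Z\cdot1\oplus(\mathbb Z/2)\cdot(\ell_1-1)$.

Given $\chi_k$, Eq. (S11) shows that $\Gamma\chi_k$ sends $1$ to $0$ and $\ell_{k+1}$ to $\mathrm{Sq}(\iota_{2^k})$. By Eq. (S12), there is a module map $\Gamma(KU/2^k)\to KU/2^{k+1}$ sending the latter class to $\iota_{2^{k+1}}$. The composite is $\chi_{k+1}$.

By Eq. (S13), $\ell_k-1$ maps to an element of order $2^k$, which completes the proof. ∎

## References

[1] D. Pfau, J. S. Spencer, A. G. de G. Matthews, and W. M. C. Foulkes, "Ab initio solution of the many-electron Schrödinger equation with deep neural networks," Phys. Rev. Research **2**, 033429 (2020).

[2] L. Fu, "Fermi Sets: Universal and interpretable neural architectures for fermions," arXiv:2601.02508 (2026).

[3] L. Fu, "A minimal and universal representation of fermionic wavefunctions (fermions = bosons + one)," arXiv:2510.11431 (2025).

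[4] H. Ye, R. Li, Y. Gu, Y. Lu, D. He, and L. Wang, "$\widetilde O(N^2)$ representation of general continuous anti-symmetric function," arXiv:2402.15167 (2024).

[5] M. C. Crabb and I. M. James, *Fibrewise Homotopy Theory* (Springer, 1998).

[6] M. Zaheer *et al.*, "Deep Sets," Adv. Neural Inf. Process. Syst. **30** (2017).

[7] M. Girardeau, "Relationship between systems of impenetrable bosons and fermions in one dimension," J. Math. Phys. **1**, 516 (1960).

[8] M. Hutter, "On representing (anti)symmetric functions," arXiv:2007.15298 (2020).

[9] M. F. Atiyah, R. Bott, and A. Shapiro, "Clifford modules," Topology **3**, Suppl. 1, 3 (1964).

[10] P. D. Lax, "Translation invariant spaces," Acta Math. **101**, 163 (1959).

[11] A. Pressley and G. Segal, *Loop Groups* (Oxford University Press, 1986).

[12] A. Grothendieck, "Le groupe de Brauer I," Séminaire Bourbaki, Exposé 290 (1965).

[13] R. R. Bruner, J. P. May, J. E. McClure, and M. Steinberger, *$H_\infty$ Ring Spectra and Their Applications*, Lecture Notes in Mathematics **1176** (Springer, 1986).

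[14] W. Browder, "Torsion in H-spaces," Ann. of Math. **74**, 24 (1961).

[15] M. F. Atiyah, "Power operations in K-theory," Quart. J. Math. **17**, 165 (1966).

[16] Z. Chen and J. Lu, "Exact and efficient representation of totally anti-symmetric functions," arXiv:2311.05064 (2023).

[17] G. Carleo and R. Rossi, "A fixed universal determinant is variationally complete for continuum fermions," arXiv:2608.14476 (2026).

[18] M. F. Atiyah, "Bott periodicity and the index of elliptic operators," Quart. J. Math. **19**, 113 (1968).

[19] A. D. Elmendorf, I. Kriz, M. A. Mandell, and J. P. May, *Rings, Modules, and Algebras in Stable Homotopy Theory* (American Mathematical Society, 1997), Chap. IV.
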